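# Wasserstein Repair: Optimal Task-Agnostic Data Cleaning and the Limits of Sample Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** An $\alpha$-fraction of a dataset in $\mathbb R^d$ has been replaced by an adversary, and the data must be cleaned once, before the downstream task is known. We introduce *Wasserstein Repair* (WR), a polynomial-time procedure that moves points instead of discarding them. Its only input besides the data is $\alpha<1/2$. Simultaneously for every $k$ and every $k$-dimensional projection, the repaired points lie within average distance $O(\sqrt{\alpha(\lambda_1+\dots+\lambda_k)})$ of the clean ones, where $\lambda_1\ge\lambda_2\ge\cdots$ is the unknown covariance spectrum. This is the minimax rate even when $k$ and the spectrum are known. We prove that no sample selection or reweighting method has this property. A method that discards an $\alpha$-fraction loses a factor $d^{1/4}$, an arbitrary reweighting loses $d^{1/(4(\lceil1/\alpha\rceil-1))}$, and both exponents are exact. We also determine the optimal loss when all norms must be served at once, and the order of the fraction of an arbitrary task family that selection must leave unprotected.

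## 1 Introduction

Let $X=(x_1,\dots,x_n)$ be a clean dataset in $\mathbb R^d$ with empirical measure $P_n$, for instance a sample from a distribution $P^*$. We observe $\widetilde X=(\tilde x_1,\dots,\tilde x_n)$, with empirical measure $\widetilde P_n$, and know only that the set of altered indices satisfies
$$B=\{i:\tilde x_i\ne x_i\},\qquad |B|\le\alpha n,\qquad 0<\alpha<\tfrac12 .$$

Xu, Chen and Huang (2026) proposed Wasserstein Filtering (WF), which discards the $\alpha n$ points whose removal moves $\widetilde P_n$ farthest in $W_1$. They proved it minimax optimal in $W_1$ under a structured contamination model. They also set two wider goals. Cleaning should need neither isotropy nor spectral information about the clean data, and one cleaned dataset should serve any downstream task.

A $W_1$ guarantee does not settle the second goal. Write $\Lambda_k(P)$ for the sum of the $k$ largest eigenvalues of the covariance of $P$. The optimal $W_1$ error is of order $\sqrt{\alpha\Lambda_d}$, while a user who wants only the mean can achieve $\sqrt{\alpha\Lambda_1}$. Between these extremes, tasks with a Lipschitz loss on $k$ linear features are governed by
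$$W_{1,k}(P,Q)=\max_{\Pi}W_1(\Pi_\sharp P,\Pi_\sharp Q).$$
Here and below, $\Pi$ ranges over orthogonal projections of rank $k$. The optimal error in this distance is of order $\sqrt{\alpha\Lambda_k}$. We therefore ask:

> *Can data be cleaned once, efficiently and with no knowledge of their covariance, so that every $k$ receives its own optimal rate? Can this be done by selecting samples?*

The answers are yes and no, respectively.

### 1.1 Key Contributions

1. **An optimal task-agnostic estimator.** WR attains the rate $\sqrt{\alpha\Lambda_k}$ for all $k$ at once, in polynomial time and for every $\alpha<1/2$ (Theorems 1 and 3). A variant without a running-time guarantee adapts to arbitrary tails (Theorem 2). The main tool is a Helly-type lemma that merges $d$ task-specific filters into one dataset at constant cost.
2. **The exact price of sample selection.** For fixed $\alpha$, every estimator supported on the observed points loses a power of $d$, whatever its running time. We find the exponent for every deletion budget (Theorem 4).
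3. **Larger task families.** Serving all norms costs a factor of order $\sqrt{\min\{1/\alpha,\log d/\log\log d\}}$ (Theorem 5). For an arbitrary distribution of tasks, deleting $J\alpha n$ points protects all but an $O(1/J)$ fraction of them, and this order is optimal (Theorem 6).

Section 2 defines the estimator, Section 3 states the results, and Section 4 concludes. The theorems are proved in the Supplementary Material.

### 1.2 Related Work

Robust rates in Wasserstein and sliced Wasserstein distances were obtained by Nietert, Cummings and Goldfeld (2023) and Nietert et al. (2022). The closest result is that of Nietert, Goldfeld and Shafiee (2024). Given a known bound $\Sigma\preceq\sigma^2I$ and a small enough $\alpha$, their efficient filter has contamination error $\sigma\sqrt{\alpha k}$ for all $k$. This can exceed $\sqrt{\alpha\Lambda_k}$ by a factor $\sqrt k$, even when $\sigma^2=\lambda_1$.

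Pittas and Pensia (2024) allow stronger local perturbations and obtain better rates for isotropic light-tailed data, with $k$ supplied as an input. Both algorithms return subsets of the data, so Theorem 4 applies to them.

Minchev, Dimitrov and Konstantinov (2025) formalize learner-agnostic prefiltering and observe that protecting several learners has a price. Blanchet et al. (2024) move outliers by optimal transport, jointly with one given estimation task. For the mean alone, efficient estimators with breakdown point $1/2$ are known (Hopkins, Li and Zhang, 2020; Chen, Sridharan and Steurer, 2024).

Several of our ingredients have precedents.

- Our centering step is a convex variant of the self-reconstruction idea of Steinhardt, Charikar and Valiant (2018).
- Optimizing weights around a fixed center follows Cheng, Diakonikolas and Ge (2019).
- Lemma 2 is a change of density in the style of Lewis (1978).
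- Lemma 3 uses the sparse scales and telescoping sums of real interpolation theory (Brudnyi and Krugljak, 1991).
- Simultaneous control of top-$k$ sums was studied by Goel and Meyerson (2006).
- Theorem 6 adapts the counting argument for randomized filters (see Diakonikolas and Kane, 2019).

## 2 Methodology

### 2.1 Estimator

For a dataset $Y=(y_i)$, a vector $m\in\mathbb R^d$ and weights $s\in\mathbb R^n$, write $Y-m=(y_i-m)$, $sY=(s_iy_i)$ and $\bar s=\frac1n\sum_is_i$. Let
$$\mathcal S=\{s\in[0,1]^n:\bar s\le\alpha\},\qquad \mathcal M_k=\{M:0\preceq M\preceq I,\ \operatorname{tr}M\le k\},$$
and put $|y|_M=(y^\top My)^{1/2}$. We use three norms on datasets:
$$N_k(Y)=\max_{M\in\mathcal M_k}\frac1n\sum_i|y_i|_M,\qquad \tau_k(Y)=\max_{s\in\mathcal S}N_k(sY),\qquad \phi_k(Y)=\max_{s\in\mathcal S}N_k(\sqrt s\,Y).$$

The norm $N_k$ bounds the average length of every rank-$k$ projection of $Y$. The norm $\tau_k$ measures the contribution of the worst $\alpha$-fraction of the points, and $\phi_k\ge\tau_k$ is a tractable relaxation of it.

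WR computes a soft filter for each $k$. Different values of $k$ may suppress different points, and together they may suppress all of them. WR therefore looks for a new dataset that is close to each filtered dataset in the corresponding norm $N_k$.

### 2.2 Algorithm

**Algorithm 1 (Wasserstein Repair).** Input: $\widetilde X$ and $\alpha$.

1. *Center.* Consider symmetric $n\times n$ matrices $T$ whose row sums $w_i$ satisfy
$$w_i\le1,\qquad \bar w\ge1-\alpha,\qquad 0\le T_{ij}\le\frac{w_i}{(1-\alpha)n}.$$
Among them, minimize $N_1(\Delta)$, where $\Delta_i=\sum_jT_{ij}(\tilde x_i-\tilde x_j)$. Set $m=\sum_iw_i\tilde x_i/\sum_iw_i$ and $Y=\widetilde X-m$.
2. *Filter.* For each $k\in[d]$, compute $r_k=\min_{s\in\mathcal S}\phi_k((1-s)Y)$ and a minimizer $s^{(k)}$. Set $Y^{(k)}=(1-s^{(k)})Y$.
3. *Merge.* Choose a dataset $Z$ minimizing $\max_kN_k(Z-Y^{(k)})/r_k$. If $r_1=0$, take $Z=0$.

Output: the points $\hat x_i=m+z_i$ and their empirical measure $\widehat P_{\rm WR}$.

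Each step is a convex program that can be solved in polynomial time (Appendix A).

## 3 Theoretical Properties

### 3.1 Convergence of the Estimator

Let $C_\alpha=C_0/(1-2\alpha)^2$, where $C_0$ is a sufficiently large absolute constant.

**Theorem 1 (Risk of $\widehat P_{\rm WR}$).** *For every clean dataset and every contamination, the following hold for all $k\in[d]$.*

*(a) The repaired points satisfy*
$$\max_\Pi\frac1n\sum_i\|\Pi(\hat x_i-x_i)\|\le C_\alpha\sqrt{\alpha\Lambda_k(P_n)}.$$

*(b) For every $P^*$ with finite second moments,*
$$W_{1,k}(\widehat P_{\rm WR},P^*)\le C_\alpha\Big(\sqrt{\alpha\Lambda_k(P^*)}+W_{1,k}(P_n,P^*)\Big).$$

*(c) If the $x_i$ are i.i.d. from $P^*$ with covariance $\Sigma$, then*
$$\mathbb E\max_\Pi\frac1n\sum_i\|\Pi(\hat x_i-x_i)\|\le C_\alpha\Big(\sqrt{\alpha\Lambda_k(P^*)}+\sqrt{k\operatorname{tr}\Sigma/n}\Big).$$

By (a), every 1-Lipschitz loss on a $k$-dimensional projection has nearly the same empirical risk on the repaired and clean data. The loss and the projection may be chosen after cleaning.

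Part (b) assumes no independence, so it also covers local perturbations of unknown size. These simply add to $W_{1,k}(P_n,P^*)$. In (c), the first term dominates for every $k$ once $n\ge d/\alpha$.

To adapt to other tail conditions, define for $\xi\sim P$ and $\mu\in\mathbb R^d$
$$\tau_k(P,\mu)=\sup_\Pi\ \sup\big\{\mathbb E\,s(\xi)\|\Pi(\xi-\mu)\|:\ 0\le s\le1,\ \mathbb Es(\xi)\le\alpha\big\}.$$

**Theorem 2 (Adaptation to the Tails).** *Let $\widehat P$ be the output of Algorithm 1 with $\tau_k$ in place of $\phi_k$. For all $k$, all $\mu$ and all $P^*$ with a finite mean,*
$$W_{1,k}(\widehat P,P^*)\le C_\alpha\big(\tau_k(P^*,\mu)+W_{1,k}(P_n,P^*)\big).$$

We do not claim that this variant is efficient. Hopkins and Li (2019) give evidence of hardness already for the mean.

The contamination terms in both theorems are optimal. Define the population minimax risk of a class $\mathcal G$ by
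$$\mathcal R_k(\mathcal G)=\inf_{\mathcal T}\ \sup_{P\in\mathcal G}\ \sup_{\|\widetilde P-P\|_{\rm TV}\le\alpha}W_{1,k}(\mathcal T(\widetilde P),P).$$
For a spectrum $\lambda_1\ge\dots\ge\lambda_d\ge0$, let $\mathcal G(\lambda)$ consist of all $P$ with $\Lambda_j(P)\le\lambda_1+\dots+\lambda_j$ for every $j$.

**Theorem 3 (Minimax Lower Bounds).** *We have $\mathcal R_k(\mathcal G(\lambda))\ge\frac12\sqrt{\alpha(\lambda_1+\dots+\lambda_k)}$. If $\mathcal G$ is closed under moving mass to a point $\mu$, then $\mathcal R_k(\mathcal G)\ge\frac12\sup_{P\in\mathcal G}\tau_k(P,\mu)$.*

The second statement covers every class defined by upper bounds on absolute moments or tails about $\mu$.

### 3.2 The Price of Sample Selection

**Definition 1 (Cleaners, Filters and Price).** A *cleaner* is a possibly randomized map from observed datasets to probability measures $\widehat P$ on $\mathbb R^d$. It may depend on $\alpha$ and $d$. Its *price* is the least $C$ such that
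$$\mathbb E\,W_{1,k}(\widehat P,P_n)\le C\sqrt{\alpha\Lambda_k(P_n)}$$
for all $n$, all clean datasets, all contaminations and all $k$. A *filter* is a cleaner whose output is supported on the observed points. It has *budget* $b$ if $\widehat P\le\widetilde P_n/(1-b)$.

WF is a filter with budget $\alpha$. WR is a cleaner with price at most $C_\alpha$. The following example shows what goes wrong for filters.

**Example (Rare Features at Several Scales).** Fix integers $K,L\ge2$ and a rational $0<a\le\min\{\alpha,1/K\}$. Take disjoint blocks of coordinates of sizes $k_j=L^{4(j-1)}$ for $j\in[K]$. They fit whenever $d\ge2L^{4(K-1)}$. Let $\Pi_j$ project onto block $j$, and let $\nu_j$ be uniform on the points $\pm L^{j-1}e_i$ with $i$ in that block. Suppose the observed empirical measure is
$$Q=a\sum_{j=1}^K\nu_j+(1-Ka)\delta_0 .$$
Then a cleaner with price $C$ satisfies
$$\mathbb E\int\|\Pi_jx\|\,d\widehat P(x)\le2C\alpha L^{j-2}\qquad\text{for every }j.\tag{1}$$

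*Proof.* The clean measure could be $P^{(j)}=Q-a\nu_j+a\delta_0$, under which $\Pi_jx=0$. Its covariance is block diagonal and equals $aL^{-2(i-1)}I$ on each block $i\ne j$. Hence
$$\Lambda_{k_j}(P^{(j)})\le a\sum_{i<j}L^{2(i-1)}+k_j\,aL^{-2j}\le4\alpha L^{2(j-2)}.$$
Now apply Definition 1 with $k=k_j$. ∎

Any one of the $K$ groups could be the contamination. A filter must therefore give each of them expected mass at most $2C\alpha/L$, although the groups may make up the whole dataset. Write $\ell_d=\log d/\log\log d$ for $d\ge16$.

**Theorem 4 (Exact Price of Selection).**

*(a) Fix $\alpha\le b<1$. The best price of a filter with budget $b$ is of order $d^{1/(4\lfloor b/\alpha\rfloor)}$, with constants depending only on $\alpha$ and $b$.*

*(b) The best price of any filter is of order $d^{1/(4(\lceil1/\alpha\rceil-1))}$, with constants depending only on $\alpha$.*

*(c) If $\alpha\le1/(4\ell_d)$, the best price of any filter is of order $\sqrt{\ell_d}$, with absolute constants.*

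Thus selection has unbounded price even as $\alpha\to0$. The reason in (c) is that the suspicious groups can share a common feature. Deleting them destroys that feature, whereas moving them can preserve it.

### 3.3 Larger Families of Tasks

For a seminorm $|\cdot|$ on $\mathbb R^d$, let $W_1^{|\cdot|}$ be the Wasserstein distance with cost $|x-y|$. For $S\succeq0$, let $\|S\|_{(k)}=\max_{M\in\mathcal M_k}\operatorname{tr}(MS)$. For integer $k$, this is the sum of the $k$ largest eigenvalues. Given a spectrum $\lambda$, set
$$\sigma(|\cdot|,\lambda)^2=\sup\big\{\mathbb E|\zeta|^2:\ \|\mathbb E\zeta\zeta^\top\|_{(j)}\le\lambda_1+\dots+\lambda_j\text{ for all }j\big\}.$$
For $|x|=\|\Pi x\|$, this equals $\lambda_1+\dots+\lambda_k$. The proof of Theorem 3 shows that the minimax risk over $\mathcal G(\lambda)$ in $W_1^{|\cdot|}$ is at least $\frac12\sqrt\alpha\,\sigma$.

Define the *seminorm price* as in Definition 1, now requiring $\mathbb EW_1^{|\cdot|}(\widehat P,P_n)\le C\sqrt\alpha\,\sigma(|\cdot|,\lambda)$ for all seminorms, where $\lambda$ is the spectrum of $P_n$.

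**Theorem 5 (All Seminorms).** *For $\alpha\le1/4$ and $d\ge16$, the best seminorm price of any cleaner is of order $\sqrt{\min\{1/\alpha,\ell_d\}}$, with absolute constants.*

Finally, let tasks $t$ be drawn from a distribution $\pi$ on a countable set. Task $t$ is a class $\mathcal F_t$ of real functions whose restriction to any finite set is compact up to additive constants. Its loss and its resilience are
$$d_t(P,Q)=\sup_{f\in\mathcal F_t}|Pf-Qf|,\qquad \rho_t=\sup\{d_t(P_n,Q):Q\le P_n/(1-\alpha)\},$$
where $Q$ is a probability measure.

**Theorem 6 (Selection Protects Most Tasks).** *Let $\alpha n$ and $J\ge2$ be integers with $J\alpha\le1/2$. There is a randomized filter that uses only samples from $\pi$, deletes at most $J\alpha n$ points, and satisfies*
$$\mathbb P\{d_t(\widehat P,P_n)>10J\rho_t\}\le\frac1{J-1}$$
*for a fresh task $t\sim\pi$. There is also a task distribution for which every filter with budget $J\alpha$ fails with probability at least $1/(4J)$ on some input, even if $10J$ is replaced by any finite factor.*

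## 4 Conclusion

One dataset, computed in polynomial time from $\alpha$ and the observations, attains the optimal contamination rate for every projection dimension and every covariance spectrum. This requires moving points. Selection can protect most tasks, but protecting all projections by selection costs a power of the dimension.

Our results are theoretical, and we have not optimized the constants or the running time. We do not know whether $\tau_k$ in Theorem 2 can be replaced by the $W_{1,k}$-resilience of $P^*$, which can be much smaller.

---

# Supplementary Material

Throughout, $G=[n]\setminus B$ and $\kappa=4/(1-2\alpha)^2$.

## A Additional Methodological Details

The value $\phi_k(Y)$ is the maximum of $\frac1n\sum_it_i$ subject to $t_i^2\le s_i\,y_i^\top My_i$, $s\in\mathcal S$ and $M\in\mathcal M_k$. This is a semidefinite program. Fixing $s\equiv1$ instead gives $N_k(Y)$.

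Steps 1 and 2 minimize such a norm of an affine function over a polytope. Step 3 minimizes a maximum of such norms and can be restricted to a bounded set. The ellipsoid method (Grötschel, Lovász and Schrijver, 1988) therefore solves each step to accuracy $\varepsilon$ in time polynomial in the input length and $\log(1/\varepsilon)$.

We give the proofs for exact solutions, but they tolerate this error.

- In Step 1, it adds at most $\kappa\varepsilon$ to the bound of Lemma 1.
- In Step 2, apply Lemma 3 with radii $r_k+\varepsilon$, which satisfy its hypotheses.
- In Step 3, use computed denominators in $[r_k+\varepsilon,r_k+2\varepsilon]$ and stop at objective value $31$.

The bounds then change only in their constants and by an additive $O(\kappa\varepsilon)$.

## B Additional Details for Section 3

### B.1 Convergence of the Estimator

Let $\psi_k$ denote either $\phi_k$ or $\tau_k$, and put $\theta=\sqrt\alpha$ or $\theta=\alpha$ accordingly. The definitions give four facts.

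- **(F1)** Neither $N_k(Y)$ nor $\psi_k(Y)$ increases when $Y$ is replaced by $wY$ with $w\in[0,1]^n$.
- **(F2)** For $k\le l$, we have $N_k\le N_l\le\sqrt{l/k}\,N_k$, and likewise for $\psi$. Indeed, $\frac kl\mathcal M_l\subseteq\mathcal M_k\subseteq\mathcal M_l$.
- **(F3)** $N_k(sY)\le\psi_k(Y)$ for all $s\in\mathcal S$.
- **(F4)** $\theta N_1(Y)\le\psi_k(Y)$, and the constant dataset $(v,\dots,v)$ has $\psi_k=\theta\|v\|$.

**Lemma 1 (Centering).** *For every $\mu\in\mathbb R^d$,*
$$\|m-\mu\|\le\frac{3N_1(X-\mu)}{(1-2\alpha)^2},\qquad\text{and hence}\qquad\psi_k(X-m)\le\kappa\,\psi_k(X-\mu).$$

*Proof.* Put $\eta=N_1(X-\mu)$, and let $\mu_G$ be the mean of the unaltered points. Testing along $\mu_G-\mu$ gives $\frac{|G|}n\|\mu_G-\mu\|\le\eta$. The matrix $\mathbf 1_G\mathbf 1_G^\top/|G|$ is feasible in Step 1 and has $\Delta=\mathbf 1_G(X-\mu_G)$. Therefore the optimal $T$ has $N_1(\Delta)\le2\eta$.

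Let $u$ be a unit vector along $m-\mu$, and put $h_i=w_i\langle u,\tilde x_i-m\rangle$. Then $\sum_ih_i=0$. For $w_j>0$, the numbers
$$D_{ji}=\frac1{(1-\alpha)n}-\frac{T_{ji}}{w_j}$$
are nonnegative and satisfy $\sum_iD_{ji}=\alpha/(1-\alpha)$. By the symmetry of $T$,
$$\langle u,\Delta_i\rangle=h_i-\sum_{j:w_j>0}h_j\frac{T_{ji}}{w_j}=h_i+\sum_{j:w_j>0}h_jD_{ji}.$$
Averaging absolute values gives
$$2\eta\ge\Big(1-\frac\alpha{1-\alpha}\Big)\frac1n\sum_i|h_i|\ge(1-2\alpha)\frac1n\sum_i|h_i|.$$
Since $\frac1n\sum_{i\in G}w_i\ge1-2\alpha$,
$$(1-2\alpha)\|m-\mu\|\le\frac1n\sum_{i\in G}\big(|\langle u,x_i-\mu\rangle|+|h_i|\big)\le\eta+\frac{2\eta}{1-2\alpha}.$$
This proves the first claim. The second follows from (F4) and the triangle inequality. ∎

Define the symmetric sets of datasets
$$\mathcal E(a,b)=\{U+V:\ N_d(U)\le a,\ N_1(V)\le b\}.$$
Their parameters add when datasets are added. By (F2), every member of $\mathcal E(a,b)$ has $N_k\le a+\sqrt k\,b$. The next lemma is a converse.

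**Lemma 2 (Splitting).** *If $k\in[d]$ and $N_k(Y)=a$, then $Y\in\mathcal E(a,a/\sqrt k)$.*

*Proof.* Omit the indices with $y_i=0$ from all sums, and let $M$ attain $N_k(Y)$. Every $|y_i|_M$ is positive. Otherwise, passing to $(1-\varepsilon)M+\varepsilon I/d$ would gain order $\sqrt\varepsilon$ and lose only $O(\varepsilon)$.

Set $S=\frac1n\sum_iy_iy_i^\top/|y_i|_M$. This is twice the gradient of the objective at $M$, so first-order optimality gives $\|S\|_{(k)}=\operatorname{tr}(MS)=a$. By Cauchy–Schwarz, for every $M'\succeq0$,
$$\frac1n\sum_i|y_i|_{M'}\le\sqrt{a\operatorname{tr}(M'S)}.$$

Let $\Pi$ project onto the top $k$ eigenvectors of $S$. Put $U=(\Pi y_i)_i$ and $V=Y-U$. Taking $M'=\Pi$ gives $N_d(U)\le a$. The remaining eigenvalues of $S$ are at most $a/k$. Taking $M'=(I-\Pi)M''(I-\Pi)$ with $M''\in\mathcal M_1$ therefore gives $N_1(V)\le a/\sqrt k$. ∎

**Lemma 3 (Merging).** *Let $r_k>0$ be nondecreasing in $k\in[d]$, with $q_k=r_k/\sqrt k$ nonincreasing. Suppose the balls $\{Z:N_k(Z-Y^{(k)})\le r_k\}$ intersect pairwise. Then some $Z$ satisfies $N_k(Z-Y^{(k)})\le30r_k$ for all $k$.*

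*Proof.* For $k<l$, take a common point of the two balls and apply Lemma 2 to its differences from the two centers. This gives
$$Y^{(l)}-Y^{(k)}\in\mathcal E(r_k+r_l,\,q_k+q_l)\subseteq\mathcal E(2r_l,2q_k).\tag{2}$$

Choose knots $1=k_1<\dots<k_p=d$ as follows. Given $k_j<d$, let $k_{j+1}$ be the least $k$ with both $r_k\ge2r_{k_j}$ and $q_k\le q_{k_j}/2$. If there is none, let $k_{j+1}=d$. Using (2), write
$$Y^{(k_{j+1})}-Y^{(k_j)}=U_j+V_j,\qquad N_d(U_j)\le2r_{k_{j+1}},\quad N_1(V_j)\le2q_{k_j}.$$
Define $Z=Y^{(1)}+\sum_{i<p}V_i$. Then
$$Z-Y^{(k_j)}=-\sum_{i<j}U_i+\sum_{j\le i<p}V_i .$$
At every step between knots except possibly the last, $r$ at least doubles and $q$ at least halves. Hence $\sum_{i<j}r_{k_{i+1}}\le3r_{k_j}$ and $\sum_{j\le i<p}q_{k_i}\le2q_{k_j}$, so
$$Z-Y^{(k_j)}\in\mathcal E(6r_{k_j},4q_{k_j}).\tag{3}$$
This proves the claim at the knots. Now let $k_j<k<l=k_{j+1}$.

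If $q_k>q_{k_j}/2$, combine (3) at $k_j$ with (2) to get
$$Z-Y^{(k)}\in\mathcal E(8r_k,6q_{k_j})\subseteq\mathcal E(8r_k,12q_k).$$

Otherwise $q_{l-1}\le q_k\le q_{k_j}/2$. Since $l-1$ was not chosen as a knot, we have $r_{l-1}<2r_{k_j}\le2r_k$. Thus $r_l\le\sqrt2\,r_{l-1}\le3r_k$. Combining (3) at $l$ with (2) gives
$$Z-Y^{(k)}\in\mathcal E(8r_l,6q_k)\subseteq\mathcal E(24r_k,6q_k).$$
In both cases $N_k(Z-Y^{(k)})\le30r_k$. ∎

**Lemma 4 (Repair Error).** *The output $\widehat X$ of Algorithm 1, run with $\psi_k$, satisfies $N_k(\widehat X-X)\le33\kappa\,\psi_k(X-\mu)$ for all $k$ and $\mu$.*

*Proof.* Taking $s=\mathbf 1_B$ in Step 2 and using (F1) gives $r_k\le\psi_k(X-m)$. By (F2), $r_k$ is nondecreasing and $r_k/\sqrt k$ is nonincreasing.

The dataset $(1-s^{(k)})(1-s^{(l)})Y$ differs from $Y^{(k)}$ by $s^{(l)}Y^{(k)}$. By (F3), this difference has $N_k\le r_k$. The same holds with $k$ and $l$ exchanged, so the balls of Lemma 3 intersect pairwise. Step 3 therefore yields $N_k(Z-Y^{(k)})\le30r_k$. If $r_1=0$, all $r_k$ and $Y^{(k)}$ vanish, and the bound still holds.

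Since $Y$ and $X-m$ agree on $G$,
$$\widehat X-X=(Z-Y^{(k)})+\mathbf 1_BY^{(k)}-\mathbf 1_B(X-m)-\mathbf 1_Gs^{(k)}(X-m).$$
By (F3), this has $N_k\le31r_k+2\psi_k(X-m)\le33\psi_k(X-m)$. Lemma 1 completes the proof. ∎

**Lemma 5 (Reduction to Projections).** *$N_k(Y)\le\sqrt{2\pi}\,\max_\Pi\frac1n\sum_i\|\Pi y_i\|$.*

*Proof.* Let $M\in\mathcal M_k$, and let $\Gamma$ be a $k\times d$ standard Gaussian matrix. Then $\mathbb E\|\Gamma M^{1/2}y\|\ge\sqrt{2k/\pi}\,|y|_M$.

The Chevet–Gordon inequality states that $\mathbb E\|\Gamma A\|_{\rm op}\le\sqrt k\|A\|_{\rm op}+\|A\|_F$ (Halko, Martinsson and Tropp, 2011, Proposition 10.1). For $A=M^{1/2}$, this is at most $2\sqrt k$.

Finally, $\|\Gamma Ay\|\le\|\Gamma A\|_{\rm op}\|\Pi y\|$ whenever the range of $\Pi$ contains the row space of $\Gamma A$. Average over $y=y_i$ and take expectations. ∎

*Proof of Theorem 1.* (a) Take $\mu$ to be the mean of $P_n$. Cauchy–Schwarz gives $\phi_k(X-\mu)\le\sqrt{\alpha\Lambda_k(P_n)}$. Apply Lemma 4, noting that $\Pi\in\mathcal M_k$.

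(b) Take $\mu$ to be the mean of $P^*$, and fix $s\in\mathcal S$ and $\Pi$. Couple a uniform index $\iota$ with $\xi\sim P^*$ so that $\mathbb E\|\Pi(x_\iota-\xi)\|\le W_{1,k}(P_n,P^*)$. Then
$$\mathbb E\sqrt{s_\iota}\,\|\Pi(x_\iota-\mu)\|\le W_{1,k}(P_n,P^*)+\mathbb E\sqrt{s_\iota}\,\|\Pi(\xi-\mu)\|.\tag{4}$$
The last term is at most $\sqrt{\alpha\Lambda_k(P^*)}$ by Cauchy–Schwarz. Lemma 5, applied to $\sqrt s(X-\mu)$, now bounds $\phi_k(X-\mu)$. Conclude by Lemma 4 and
$$W_{1,k}(\widehat P_{\rm WR},P^*)\le N_k(\widehat X-X)+W_{1,k}(P_n,P^*).$$

(c) Translate so that $P^*$ has mean zero, and assume $\Lambda_k=\Lambda_k(P^*)>0$, the other case being trivial. Put $\gamma=\Lambda_k/k$ and $\|u\|_*^2=u^\top(\Sigma+\gamma I)u$. The function
$$H(a)=\max_{0\le z\le1}\Big(z|a|-\frac{z^2}{2\sqrt\alpha}\Big)$$
is 1-Lipschitz and satisfies $0\le H(a)\le\sqrt\alpha\,a^2/2$. By its definition,
$$\Omega:=\sup_{\|u\|_*\le1,\ s\in\mathcal S}\frac1n\sum_i\sqrt{s_i}\,|\langle u,x_i\rangle|\le\frac{\sqrt\alpha}2+\sup_{\|u\|_*\le1}\frac1n\sum_iH(\langle u,x_i\rangle).$$
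Symmetrization and contraction (Ledoux and Talagrand, 1991), with independent signs $\epsilon_i$, give
$$\mathbb E\Omega\le\sqrt\alpha+2\,\mathbb E\sup_{\|u\|_*\le1}\frac1n\sum_i\epsilon_i\langle u,x_i\rangle\le\sqrt\alpha+2\sqrt{\frac{\operatorname{tr}\Sigma}{\gamma n}}.$$
For $M\in\mathcal M_k$ and $g\sim\mathcal N(0,M)$, we have $|y|_M=\sqrt{\pi/2}\,\mathbb E|\langle g,y\rangle|$ and $\mathbb E\|g\|_*\le\sqrt{2\Lambda_k}$. Hence $\phi_k(X)\le\sqrt{\pi\Lambda_k}\,\Omega$. Take expectations and apply Lemma 4. ∎

*Proof of Theorem 2.* Repeat the proof of (b) with $s_\iota$ in place of $\sqrt{s_\iota}$. The function $\mathbb E[s_\iota\mid\xi]$ takes values in $[0,1]$ and has mean at most $\alpha$. The last term of (4) is therefore at most $\tau_k(P^*,\mu)$. ∎

*Proof of Theorem 3.* Two members of $\mathcal G$ within total variation $\alpha$ can produce the same observation. The risk is thus at least half their distance.

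We prove the first claim for a general seminorm. Let $\zeta$ be feasible in the definition of $\sigma$, with $v^2=\mathbb E|\zeta|^2>0$. Tilt its law by the density $|\zeta|^2/v^2$, and under the tilted law set $\zeta'=\pm v\zeta/|\zeta|$ with a random sign. Then $|\zeta'|=v$ and $\mathbb E\zeta'\zeta'^\top\preceq\mathbb E\zeta\zeta^\top$.

Both $\delta_0$ and $(1-\alpha)\delta_0+\alpha\operatorname{Law}(\zeta'/\sqrt\alpha)$ lie in $\mathcal G(\lambda)$, and their distance is $\sqrt\alpha\,v$. Let $v\to\sigma$, and take $|x|=\|\Pi x\|$ for the stated bound.

For the second claim, compare $P$ with $(1-s)P+(Ps)\delta_\mu$, using the test function $\|\Pi(x-\mu)\|$. ∎

### B.2 The Price of Sample Selection

Every price is at least $1$. Indeed, a cleaner with finite price must return $\delta_0$ on the all-zero input. The clean measure could then be $(1-a)\delta_0+\frac a2(\delta_{e_1}+\delta_{-e_1})$, with rational $a\le\alpha$ arbitrarily close to $\alpha$.

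**Lemma 6 (A Filter with $J$ Scales).** *For every integer $J\ge1$ with $J\alpha<1$, there is a deterministic filter with budget $J\alpha$ whose price and seminorm price are at most*
$$\frac{\kappa}{1-J\alpha}\Big(d^{1/(4J)}+\sqrt{J+2}\Big).$$

*Proof.* Take $m$ and $Y$ from Step 1. Put
$$S_0=\frac1n\sum_i(x_i-m)(x_i-m)^\top,\qquad S(w)=\frac1n\sum_iw_iy_iy_i^\top .$$
For the mean $\mu$ of $P_n$, we have $N_1(X-\mu)\le\sqrt{\Lambda_1(P_n)}$. Lemma 1 thus gives
$$\|S_0\|_{(k)}\le\Lambda_k(P_n)+\|m-\mu\|^2\le\kappa^2\Lambda_k(P_n).\tag{5}$$

For $j\in[J]$, let $t_j=d^{(2j-1)/(2J)}$, and choose $s^j\in\mathcal S$ minimizing $\|S(1-s)\|_{(t_j)}$. Set $w_i=\prod_j(1-s^j_i)$, so that $\bar w\ge1-J\alpha$. The filter returns $\widehat P=\frac1{n\bar w}\sum_iw_i\delta_{\tilde x_i}$.

Comparison with $s=\mathbf 1_B$ gives $\|S(w)\|_{(t_j)}\le\|S_0\|_{(t_j)}$. Every $k\in[d]$ is within a factor $R=d^{1/(2J)}$ of some $t_j$. Moreover, $\|S\|_{(t)}$ is nondecreasing in $t$ and $\|S\|_{(t)}/t$ is nonincreasing. Hence $\|S(w)\|_{(k)}\le R\|S_0\|_{(k)}$ for all $k$. By (5) and the definition of $\sigma$, every seminorm satisfies
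$$\frac1n\sum_i|x_i-m|^2\le\kappa^2\sigma^2,\qquad\frac1n\sum_iw_i|y_i|^2\le R\kappa^2\sigma^2.\tag{6}$$

Let $f$ be 1-Lipschitz for $|\cdot|$ with $f(m)=0$, and put $c_i=\mathbf 1_G(i)w_i/\bar w-1$. Then
$$\widehat Pf-P_nf=\frac1{n\bar w}\sum_{i\in B}w_if(\tilde x_i)+\frac1n\sum_ic_if(x_i),$$
where
$$\frac1n\sum_ic_i^2\le\frac1{\bar w}-\frac{2(\bar w-\alpha)}{\bar w}+1\le\frac{(J+2)\alpha}{\bar w}.$$
By Cauchy–Schwarz and (6), the two terms total at most $\bar w^{-1}(\sqrt R+\sqrt{J+2})\kappa\sqrt\alpha\,\sigma$. Kantorovich duality completes the proof. ∎

*Proof of Theorem 4.* For the upper bounds, apply Lemma 6 with $J=\lfloor b/\alpha\rfloor$, $J=\lceil1/\alpha\rceil-1$ and $J=\lceil\ell_d\rceil$, respectively. In the last case, $J\alpha\le1/2$ and $d^{1/(4J)}\le(\log d)^{1/4}\lesssim\sqrt{\ell_d}$.

For the lower bounds in (a) and (b), use the Example with $L=\lfloor(d/2)^{1/(4(K-1))}\rfloor$. If $L<2$, the bound $C\ge1$ suffices. Otherwise (1) shows that a filter gives the $K$ groups total expected mass at most $2CK\alpha/L$.

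(a) Take $K=\lfloor b/\alpha\rfloor+1$ and a rational $a$ with $b/K<a\le\min\{\alpha,1/K\}$. The origin receives mass at most $(1-Ka)/(1-b)$, so the groups receive at least $Ka-b>0$. Thus $C\ge L(Ka-b)/(2K\alpha)$.

(b) Take $K=\lceil1/\alpha\rceil$ and $a=1/K$. The groups are now the entire dataset, so $C\ge L/(2K\alpha)\ge L/3$.

(c) Take
$$K=L=\lfloor\min\{1/\alpha,\ell_d/5\}\rfloor,\qquad a\in[\alpha/2,\alpha]\text{ rational}.\tag{7}$$
If $K<2$, the bound $C\ge1$ suffices. Otherwise $2K^{4K}\le2d^{4/5}\le d$, so $K+1$ blocks fit. Let $e$ be the unit vector of the first block. Omit group 1, and translate groups $2,\dots,K+1$ by $e/\sqrt K$. Give each of them mass $a$, put the remaining mass at the origin, and call the result $Q'$.

The second-moment matrix of $Q'$ is block diagonal and equals $aL^{-2(j-1)}I$ on each block $j\le K+1$. Moving a group to the origin erases its block and decreases the first block. Since covariance is dominated by the second moment, the proof of (1) still applies for $j\ge2$.

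A filter therefore gives the groups total expected mass at most $2C\alpha$. Its expected mean along $e$ is at most $2C\alpha/\sqrt K$. But $Q'$ could itself be clean, with mean $a\sqrt K$ along $e$ and $\Lambda_1(Q')\le\alpha$. Hence
$$\frac{\alpha\sqrt K}2-\frac{2C\alpha}{\sqrt K}\le C\alpha,$$
which gives $C\ge\sqrt K/6$. ∎

### B.3 Larger Families of Tasks

*Proof of Theorem 5.* If $\alpha\lceil\ell_d\rceil\le1/2$, use Lemma 6 with $J=\lceil\ell_d\rceil$. Otherwise $1/\alpha\lesssim\ell_d$, and we return $\delta_m$. By the first inequality in (6), its seminorm price is at most $\kappa/\sqrt\alpha$. This proves the upper bound.

For the lower bound, use the original Example with the parameters (7), again assuming $K\ge2$. Inequality (1) holds because $\|\Pi_jx\|$ is a seminorm.

Let $A=\sum_jL^{-(j-1)}\Pi_j$ and $|x|=\|Ax\|$. Summing (1) gives $\mathbb E\int|x|\,d\widehat P\le2C\alpha$, while $\int|x|\,dQ=Ka$. Let $\lambda$ be the spectrum of $Q$. Von Neumann's trace inequality and summation by parts give
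$$\sigma(|\cdot|,\lambda)^2\le\sum_i\lambda_i\,\lambda_i(A^2)=\sum_jk_j\,aL^{-2(j-1)}L^{-2(j-1)}=Ka .$$
Since $Q$ could be clean, $Ka-2C\alpha\le C\sqrt{\alpha Ka}$. Thus $C\ge\sqrt K/6$. ∎

*Proof of Theorem 6.* Let $m_f$ be the lower median of $f$ under $\widetilde P_n$. For $D\subseteq[n]$, define
$$\omega_t(D)=\max\Big\{\frac1n\sum_{i\in E}|f(\tilde x_i)-m_f|:\ f\in\mathcal F_t,\ E\subseteq[n]\setminus D,\ |E|\le\alpha n\Big\}.$$

Start with $D=\emptyset$ and run $J\alpha n$ rounds. In each round, draw $t\sim\pi$ and find a maximizing pair $(f,E)$. Add one index of $E$ to $D$, chosen with probability proportional to its term in the sum. Do nothing if $\omega_t(D)=0$. At the end, return the empirical measure of the points outside $D$.

The unaltered indices of $E$ contribute at most $\omega_t(B)$. A round therefore deletes an altered point with conditional probability at least
$$h_t(D)=\big(1-\omega_t(B)/\omega_t(D)\big)_+,$$
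taken to be zero if $\omega_t(D)=0$. This quantity does not increase as $D$ grows, and there are at most $\alpha n$ altered points. Hence $\mathbb Eh_t(D)\le1/J$ for the final $D$ and a fresh $t$. By Markov's inequality, $\omega_t(D)\le J\omega_t(B)$ except with probability $1/(J-1)$.

By resilience, $|\frac1n\sum_{i\in E}(f(x_i)-P_nf)|\le\rho_t$ whenever $|E|\le\alpha n$. Since $\alpha\le1/4$, at least $\alpha n$ unaltered points lie weakly on each side of $m_f$. Thus $\alpha|m_f-P_nf|\le\rho_t$. Splitting $E$ by the sign of $f(x_i)-P_nf$ then gives $\omega_t(B)\le3\rho_t$. Finally,
$$\frac1n\sum_{i\notin D}\big(f(\tilde x_i)-P_nf\big)=\frac1n\sum_{i\in B\setminus D}\big(f(\tilde x_i)-P_nf\big)-\frac1n\sum_{i\in B\cup D}\big(f(x_i)-P_nf\big).$$
The right side has absolute value at most $\omega_t(D)+\rho_t+(J+1)\rho_t$. On the good event, this is at most $(4J+2)\rho_t$. At least half the points remain, so $d_t(\widehat P,P_n)\le10J\rho_t$.

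For the converse, let the observed data have $2J$ atoms of mass $\alpha$, with any remaining mass at a further point $o$. Let the tasks be the $2J$ indicators of these atoms, with $\pi$ uniform. A filter with budget $J\alpha$ gives zero mass to at most $J$ of the atoms. Some atom $j$ therefore survives with probability at least $1/2$. If the clean data had that atom's points at $o$, then $\rho_j=0$, and task $j$ fails whenever the atom survives. The failure probability is at least $1/(4J)$. ∎
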